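# One Perturbation Is Enough: A Short Proof of Sequential Client Unlearning for SIFU

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Unlearning (FU) asks that a client's influence be removed from a jointly trained model. The SIFU method of Fraboni et al. (2024) answers each request by returning to an earlier checkpoint, adding Gaussian noise and retraining. Its main theorem certifies every departed client after any number of requests, for convex and non-convex losses. The published proof carries the certificate through the requests by induction, with a case distinction on the order of the checkpoints. We give a direct proof: for each departed client, the final model is a post-processing of a single noisy checkpoint, which can be named before its noise is drawn. The argument needs no monotonicity of the sensitivity, and it allows the checkpoints to depend on earlier noise. We also show by example that the published statement needs correcting for large $\epsilon$ and for contracting updates, and our proof covers the corrected statement.

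## 1 Introduction

Data protection law allows people to withdraw their data, even after a model has been trained on it. Machine Unlearning (MU) seeks to honor such a withdrawal at less than the cost of a new training. In Federated Learning, the party that withdraws is a client, whose updates have been averaged into the global model over many rounds of FedAvg (McMahan et al., 2017).

Fraboni et al. (2024) treat this problem with Sequential Informed Federated Unlearning (SIFU). The server keeps a running bound on the influence of each client. When clients leave, it returns to a checkpoint at which their bounds were small, perturbs it, and trains on without them. The difficulty in the analysis is that a later request may go back further still, and so erase the noise that protected an earlier client. The original proof therefore establishes the guarantee anew after each request.

In this work we look only at **the perturbation that survives**. Pool a client's request with all later ones, and take the checkpoint that the pooled request would select. We show that the final model depends on the earlier models only through one noisy copy of that checkpoint. A single use of the Gaussian mechanism then proves the theorem.

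Section 2 recalls the setting and the two standard facts that we use, both of which the original proof also cites. Section 3 bounds the sensitivity and treats one client (Theorems 1 and 2). Section 4 gives the sequential guarantee (Theorem 3). Our theorems are numbered as in Fraboni et al. (2024), and none of their results is assumed.

## 2 Background and Related Work

Sections 2.1 and 2.2 fix the notation for unlearning and for FedAvg. Section 2.3 reviews the closest earlier arguments.

### 2.1 Machine Unlearning

**Indistinguishability.** Fix a budget $\epsilon>0$, $\delta\in(0,1)$.

**Definition 1.** For random vectors $X,Y$, write $X\approx Y$ if every measurable set $E$ satisfies
$$\mathbb P(X\in E)\le e^\epsilon\,\mathbb P(Y\in E)+\delta\quad\text{and}\quad\mathbb P(Y\in E)\le e^\epsilon\,\mathbb P(X\in E)+\delta .$$
A randomized mechanism *$(\epsilon,\delta)$-unlearns* a client if this relation holds between its outputs on the results of training with and without that client.

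**Post-processing.** If $X\approx Y$, $R$ is measurable and $\xi$ is independent of $(X,Y)$, then $R(X,\xi)\approx R(Y,\xi)$. To see this, apply the definition to $\{x:R(x,\xi)\in E\}$ and average over $\xi$.

**Gaussian noise.** Let $\kappa=\sqrt{2\ln(1.25/\delta)}$. Call the budget *admissible* if the classical Gaussian calibration is valid for it, that is, if for $Z\sim N(0,\sigma^2\mathbf I)$ and fixed vectors $x,y$,
$$\|x-y\|\le\epsilon\sigma/\kappa\quad\Longrightarrow\quad x+Z\approx y+Z.\tag{1}$$
Every budget with $\epsilon<1$ is admissible (Dwork and Roth, 2014, Theorem A.1). The exact condition, in any dimension and with $\Phi$ the standard normal distribution function, is
$$\Phi\!\left(\tfrac{\epsilon}{2\kappa}-\kappa\right)-e^\epsilon\,\Phi\!\left(-\tfrac{\epsilon}{2\kappa}-\kappa\right)\le\delta\tag{2}$$
(Balle and Wang, 2018, Theorem 8). Fraboni et al. use (1) without stating a restriction. Assuming admissibility loses nothing, because their guarantee is false for every other budget (Appendix A.1).

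### 2.2 Federated Optimization and FedAvg

Each client $i\in I$ has a dataset $D_i$ and a loss $f_i:\mathbb R^d\to\mathbb R$. A round of FedAvg on a nonempty set $J\subseteq I$, with $K$ local gradient steps of size $\eta$, is the map
$$A_J=\sum_{i\in J}\frac{|D_i|}{\sum_{j\in J}|D_j|}\,(\mathrm{id}-\eta\nabla f_i)^{\circ K}.$$

All gradients $\nabla f_i$ are assumed $\beta$-Lipschitz. By Hardt et al. (2016, Lemma 3.7), each map $\mathrm{id}-\eta\nabla f_i$ is then $B$-Lipschitz, where

- $B=1+\eta\beta$ in general;
- $B=1$ if the losses are convex and $\eta\le2/\beta$;
- $B=1-\eta\beta\mu/(\beta+\mu)$ if they are $\mu$-strongly convex and $\eta\le 2/(\beta+\mu)$.

As an average of $K$-fold iterates of such maps, every $A_J$ is $B^K$-Lipschitz. We use nothing else about the losses.

### 2.3 Federated and Sequential Unlearning

The closest work is Fraboni et al. (2024), which contains the only proof of the SIFU guarantee known to us. The algorithm is theirs, as is the one-step recursion behind Theorem 1, which we merely write more compactly and extend to perturbed trajectories. Our contribution is the proof of Theorem 3. Table 1 compares the two arguments.

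In the centralized setting, Neel et al. (2021) certify sequences of deletions for convex losses through a distance bound and Gaussian noise. Mu and Klabjan (2025) handle non-convex losses by rewinding a prescribed number of steps.

Benarroch et al. (2026) compare each release with a run in which one deleted group never took part. They observe that such a certificate persists under later requests by post-processing. Our comparison has a similar form and our last step is the same. Their result assumes that no checkpoints are kept, so it does not apply to SIFU, where a later request can reach behind the noise.

| | Fraboni et al. (2024) | This work |
|---|---|---|
| Sequential argument | induction on the guarantee, in two cases | one identity, equation (6) |
| Single-request theorem | base case | not used |
| Monotone sensitivity | needed | not used |
| Dependence of checkpoints on noise | not discussed | covered |

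*Table 1: The two proofs of the sequential guarantee.*

## 3 Unlearning a Single Client

We first bound the effect of one client on a trajectory, and then turn the bound into a noise level.

### 3.1 Bounding the Sensitivity of a History

A *history* $H=(h_0,\dots,h_\ell)$ is a list of global models with $h_0=\theta^0$ and $h_{n+1}=G_n(h_n)$. Let $J_n$ be the set of clients in the federation when $h_n$ is produced. Each step $G_n$ is either the round $A_{J_n}$ or a perturbation $\theta\mapsto\theta+z_n$.

The *increment* and the *bounded sensitivity* of client $i$ are
$$\Lambda_i[n]=\|A_{J_n}(h_n)-A_{J_n\setminus\{i\}}(h_n)\|,$$
$$\Psi(0,i)=0,\qquad\Psi(n+1,i)=L_n\,\Psi(n,i)+\Lambda_i[n],\tag{3}$$
where $L_n=B^K$ for a round and $L_n=\max(B^K,1)$ for a perturbation. We need these quantities only for clients who eventually leave, and we assume that some client stays. The increments and the types of the steps form the *ledger* of $H$. The ledger determines $\Psi$.

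The *history without $c$*, written $H^{-c}=(h^{-c}_0,\dots,h^{-c}_\ell)$, also starts at $\theta^0$. Its steps $G_n^{-c}$ use $A_{J_n\setminus\{c\}}$ in place of $A_{J_n}$ and keep the same perturbations.

**Theorem 1.** *In every history, $\|h_n-h_n^{-c}\|\le\Psi(n,c)$ for all $n$. In particular, for plain FedAvg training,*
$$\|\mathrm{FedAvg}(I,n)-\mathrm{FedAvg}(I\setminus\{c\},n)\|\le\sum_{s=0}^{n-1}B^{(n-s-1)K}\Lambda_c[s].\tag{4}$$

*Proof.* This is one triangle inequality per step, written out in Appendix B.

### 3.2 From Sensitivity to a Certificate

**Theorem 2.** *For an admissible budget, adding $N(0,\sigma^2\mathbf I)$ noise with $\sigma\ge\kappa\Psi(n,c)/\epsilon$ to the $n$-th FedAvg model $(\epsilon,\delta)$-unlearns $c$. This remains true after further training without $c$.*

*Proof.* Appendix C combines Theorem 1 with (1).

This certifies the single-request method IFU of Fraboni et al. for all three values of $B$. From now on we fix $\sigma>0$ and set $\Psi^*=\epsilon\sigma/\kappa$. Client $i$ is *over budget* at position $n$ if $\Psi(n,i)>\Psi^*$.

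## 4 Sequential Unlearning with SIFU

Let $W_1,\dots,W_U$ be given disjoint sets of departing clients, and put $I_u=I\setminus(W_1\cup\dots\cup W_u)$. Let $Z_1,\dots,Z_U$ be independent $N(0,\sigma^2\mathbf I)$ vectors. In a given history, define
$$\tau(W)=\max\{n\le \ell:\ \text{no client of }W\text{ is over budget at any position }m\le n\}.\tag{5}$$

> **Algorithm 1 (SIFU).** Let $H(0)$ be the history of $N_0$ rounds on $I$. For $u=1,\dots,U$, obtain $H(u)$ from $H(u-1)$ as follows.
>
> 1. *Cut* at $n_u=\tau(W_u)$, discarding all later positions.
> 2. Remove $W_u$ from the federation and append $h_{n_u}+Z_u$.
> 3. Append $N_u$ rounds on $I_u$, and output the last model $\theta_u^{N_u}$.

**Relation to the published algorithm.** Fraboni et al. compute $\Psi$ along the whole history by the sum in (4), and cut at the last position where no client of $W_u$ is over budget. We index that sum from $0$, so that one request gives back IFU. For $B\ge1$, recursion (3) gives this sum and $\Psi$ is nondecreasing, so Algorithm 1 is their algorithm. This covers the convex and non-convex regimes, and strongly convex losses run with $B=1$.

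For $B<1$ the sum can decrease, and the published sequential statement is false (Appendix A.2). Algorithm 1 then differs in two ways. It cuts just before the first crossing of $\Psi^*$, as Fraboni et al. themselves suggest for saving storage. It also claims no contraction at a perturbation step, since a translation does not contract.

**The mechanism.** Definition 1 applies one mechanism to two training results. For a client $c\in W_r$ and $u\ge r$, these results are $H=H(r-1)$ and $H^{-c}$. The mechanism $\mathcal S$ takes a list of models $x=(x_0,\dots,x_\ell)$, attaches the ledger of $H$ to it, serves requests $r,\dots,u$ by Algorithm 1, and returns the last model. Increments of new models are computed as usual. Thus $\mathcal S(H)=\theta_u^{N_u}$.

The ledger calibrates the mechanism and is common to both sides, just as the checkpoint index and noise level are in the original analysis. Neither analysis claims that the calibration is itself private. Some such sharing is necessary, even for one request (Appendix A.1).

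**Theorem 3.** *For an admissible budget, $\theta_u^{N_u}$ satisfies $(\epsilon,\delta)$-unlearning for every client of $W_1\cup\dots\cup W_u$. That is, for all $r\le u$ and $c\in W_r$,*
$$\theta_u^{N_u}=\mathcal S(H)\approx\mathcal S(H^{-c}).$$

*Proof.* The full argument is in Appendix D. It shows that, with $p=\tau(W_r\cup\dots\cup W_u)$ computed in $H$,
$$\mathcal S(x)=R(x_p+Z_v,\ Z_{v+1},\dots,Z_u)\qquad\text{for every }x,\tag{6}$$
where the request $v$ and the map $R$ depend neither on $x$ nor on $Z_r,\dots,Z_u$. Theorem 1, implication (1) and post-processing then give the claim.

## 5 Conclusions

For a departed client, any sequence of SIFU requests amounts to one Gaussian perturbation followed by post-processing. This explains why the budget does not deteriorate with the number of requests, and it treats the three regularity regimes at once. As in the original work, the guarantee concerns the current model and one client at a time, for a given sequence of requests.

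## Appendix A. When the Guarantee Fails: Examples on the Line

These examples explain the form of Theorem 3 and play no part in its proof. In both, $d=K=\eta=1$ and all datasets have equal size.

### A.1 Linear losses

Take $\theta^0=0$, two clients with $f_1(\theta)=-a\theta$ and $f_c(\theta)=-(a+2b)\theta$, where $b\ge0$, and $W_1=\{c\}$. Then $B=1$, $h_n=n(a+b)$, $h_n^{-c}=na$ and $\Psi(n,c)=nb$.

**Admissibility is necessary.** Let $N_0=1$ and $b\le\Psi^*$. Up to a common translation, the two outputs are $b+Z_1$ and $Z_1$. Hence the conclusion of Theorem 3 implies (1). For the budget $(10,0.01)$ used in the experiments of Fraboni et al., the left side of (2) is about $0.04$, so that budget is not admissible.

**The reference cannot choose its own checkpoint.** If $b>\Psi^*$, SIFU cuts at $0$ and returns $N_1a+Z_1$. A run that never contained $c$ would record zero sensitivity for $c$, cut at $N_0$, and return $(N_0+N_1)a+Z_1$. These outputs violate Definition 1 for large $a$.

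### A.2 Strongly convex losses

Take $\theta^0=a>20\Psi^*$ and three clients with
$$f_1'(\theta)=\theta/2,\qquad f_2'(\theta)=(5\theta-a)/4,\qquad f_3'(\theta)=(5\theta+a)/4.$$
Here $\mu=1/2$, $\beta=5/4$ and $B=9/14$. The rounds are
$$A_I(\theta)=0,\quad A_{\{2,3\}}(\theta)=-\tfrac{\theta}{4},\quad A_{\{1,3\}}(\theta)=\tfrac{\theta-a}{8},\quad A_{\{3\}}(\theta)=-\tfrac{\theta+a}{4}.$$
Training gives $H(0)=(a,0,0,\dots)$, with $\Lambda_1=(a/4,0,0,\dots)$ and $\Lambda_2=(0,a/8,a/8,\dots)$.

Apply the published rule to $W_1=\{1\}$ and $W_2=\{2\}$, with $N_1=N_2=1$. Choose $N_0\ge2$ so large that $B^{N_0-1}a/4\le\Psi^*$. The first request then cuts at $N_0$. In $H(1)$ we have $\Psi(1,2)=0$ and $\Psi(n,2)\ge Ba/8>\Psi^*$ for all $n\ge2$, so the second request cuts at $1$.

The model at position $1$ is $0$ with client $1$ and $-a/4$ without it. The two final models are therefore Gaussian, with standard deviation $\sigma/4$ and means $a/16$ apart. For any fixed budget, client $1$ is not unlearned once $a$ is large.

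## Appendix B. Sensitivity of a History, Proof of Theorem 1

The map $G_n^{-c}$ is $L_n$-Lipschitz. At $h_n$ it differs from $G_n$ by $\Lambda_c[n]$ in norm if the step is a round, and by $0$ if it is a perturbation. Hence
$$\begin{aligned}\|h_{n+1}-h_{n+1}^{-c}\|&\le\|G_n(h_n)-G_n^{-c}(h_n)\|+\|G_n^{-c}(h_n)-G_n^{-c}(h_n^{-c})\|\\&\le\Lambda_c[n]+L_n\|h_n-h_n^{-c}\|.\end{aligned}$$
Since $h_0=h_0^{-c}$, comparison with (3) gives the bound. Unrolling (3) with $L_n=B^K$ gives (4). ∎

## Appendix C. One Client, Proof of Theorem 2

By Theorem 1, the $n$-th models with and without $c$ are at distance at most $\Psi(n,c)\le\epsilon\sigma/\kappa$, so (1) applies. Further training without $c$ is post-processing. ∎

## Appendix D. Sequential Requests, Proof of Theorem 3

Condition on $Z_1,\dots,Z_{r-1}$. This fixes $H$, its ledger and $H^{-c}$. Put $W=W_r\cup\dots\cup W_u$ and $p=\tau(W)$, computed in $H$. Run $\mathcal S$ on any input $x$.

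No client of $W$ is over budget at positions $0,\dots,p$, so none of the requests $r,\dots,u$ cuts below $p$. Such a request therefore cuts at $p$ exactly when position $p+1$ is absent or one of its clients is over budget there. By maximality of $p$, this happens at least once.

Until it first happens, position $p+1$ is absent or has its original sensitivities. Afterwards, by (3), its sensitivities are $\max(B^K,1)\Psi(p,i)+\Lambda_i[p]$. So the ledger of $H$ alone decides which requests cut at $p$. Let $v$ be the last of them.

Request $v$ discards everything after position $p$ and restarts from $x_p+Z_v$. All later requests cut beyond $p$. Every subsequent model, increment and cut is thus computed from $x_p+Z_v$ and $Z_{v+1},\dots,Z_u$, using only the fixed ledger and the losses of $I_v$. This is (6), and $R$ is measurable because it is built from continuous maps and threshold tests.

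Since $c\in W$, Theorem 1 gives $\|h_p-h_p^{-c}\|\le\Psi(p,c)\le\Psi^*$. Hence $h_p+Z_v\approx h_p^{-c}+Z_v$ by (1), and post-processing in (6) gives $\mathcal S(H)\approx\mathcal S(H^{-c})$. Averaging the two inequalities of Definition 1 over $Z_1,\dots,Z_{r-1}$ removes the conditioning. ∎

**Remark.** The choice of $p$ and $v$ does not involve $N_r,\dots,N_u$, so the proof is unchanged if each retraining stops at an accuracy threshold on the remaining clients. Like the original proof, ours is written for full gradient steps. It extends to minibatches drawn independently of the noise, by conditioning on the draws, provided that each minibatch loss satisfies the assumptions of Section 2.2.
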